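\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}

\newcommand{\Xp}{\boldsymbol{X}}
\newcommand{\Yp}{\boldsymbol{Y}}
\newcommand{\BBP}{\mathbb{P}}
\newcommand{\BBQ}{\mathbb{Q}}
\newcommand{\Dmin}{D_{\rm min}}
\newcommand{\Dav}{D_{\rm av}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\la}{\lambda}
\newcommand{\LA}{\Lambda}
\newcommand{\qed}{\hfill$\Box$\medskip}
\newcommand{\head}[1]{\par\medskip{\em #1}}

\title{$\psi^{\pm}$-Mixing Codebooks, Bounded Distortion,\\
and the Generalized AEP up to a Constant}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

{\bf Abstract --- }
The generalized Asymptotic Equipartition Property (AEP) gives the
exponential rate of decay of $Q_n(B(X_1^n,D))$, the probability that a random
codeword matches a source string with distortion at most $D$. For i.i.d.\
codebooks, under a third moment condition, the logarithm of this probability
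is known up to a bounded error: its negative is $n$ times an empirical
rate-function, plus $\frac12\log n$, plus $O(1)$, with probability one. We
prove this estimate for every stationary ergodic source, and every $D$ strictly
between the minimal and the average distortion, in two cases:
(i)~the codebook process is stationary and $\psi^\pm$-mixing, and the
distortion measure is bounded; (ii)~the codebook process is stationary and
$\psi^\pm$-mixing with no gap, and the distortion has a finite second moment.
Neither a Markov property nor a rate of mixing is assumed. Case~(i) has the
hypotheses of Chi's first order theorem, and case~(ii) includes i.i.d.\
codebooks. Examples show that no lower moment suffices in~(ii), and that
finiteness of all moments does not suffice in~(i). In case~(i), when the source
is also $\psi^\pm$-mixing, we extend the second order generalized AEP of Dembo
and Kontoyiannis, with the same $O(\log\log n)$ error. Applications to random
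codes and waiting times are given.

\medskip

{\bf Index Terms --- } Rate-distortion theory, pattern-matching, sharp large
deviations, mixing processes.

\section{Introduction}

\subsection{Lossy Data Compression}

Suppose that a string $X_1^n$, produced by a stationary ergodic source $\Xp$,
is to be described with distortion at most $D$. In Shannon's random code the
encoder searches a list of independent codewords with distribution $Q_n$, and
transmits the position of the first one that falls in the distortion ball
$B(X_1^n,D)$. That position is of order $1/Q_n(B(X_1^n,D))$. The cost of the
description is therefore governed by $-\log Q_n(B(X_1^n,D))$, just as the cost
of a lossless description is governed by the log-likelihood of the source.

\paragraph{The Generalized AEP.}
Dembo and Kontoyiannis \cite{DK} build a large part of rate-distortion theory
and approximate pattern matching on the statement
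\begin{equation}\label{eq:first}
-\log Q_n(B(X_1^n,D))=nR(\BBP,\BBQ,D)+o(n)\qquad\mbox{w.p.1},
\end{equation}
where the $Q_n$ are the marginals of a stationary process $\Yp$ and the rate
$R(\BBP,\BBQ,D)$ is non-random. It holds for $D$ in the natural range
$(\Dmin,\Dav)$ when $\Yp$ is i.i.d.\ and the distortion is integrable
\cite[Theorem~1]{DK}. It also holds when $\Yp$ is $\psi^\pm$-mixing and the
distortion is bounded; this is Chi's theorem \cite{Chi1}, \cite[Theorem~3]{DK}.

\paragraph{Its Refinement.}
Results about redundancy require a much smaller error than $o(n)$. When $\Yp$ is
i.i.d.\ with marginal $Q$, and the distortion has a finite third moment, a
theorem of Yang and Zhang \cite{YZ}, \cite[Theorem~17]{DK} states that
\begin{equation}\label{eq:YZ}
-\log Q^n(B(X_1^n,D))=nR_1(\hat P_n,Q,D)+\tfrac12\log n+O(1)\qquad\mbox{w.p.1},
\end{equation}
where $R_1(\hat P_n,Q,D)$ is the single-letter rate-function at the empirical
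measure of $X_1^n$. For sufficiently mixing sources, Dembo and Kontoyiannis
replace the leading term by a partial sum, at a cost of $O(\log\log n)$
\cite[Corollary~19]{DK}.

\subsection{Codebooks with Memory}

The proof of (\ref{eq:YZ}) tilts the codebook distribution and applies a normal
approximation to a sum of independent terms. If $\Yp$ is a Markov chain, the
tilted process is an inhomogeneous Markov chain, for which local limit theorems
are available \cite{DS}, \cite{MPP}. If $\Yp$ is only $\psi^\pm$-mixing, the
tilted process is neither stationary nor Markov. What it inherits from $\Yp$ is
that its past and future are independent up to a constant factor. That factor
may be large, and it is paid again at every point where the string is cut.
Cutting the string into a growing number of blocks thus produces an unbounded
error.

\subsection{Main Results, Paper Outline}

In Section~2 we prove that (\ref{eq:YZ}) nevertheless holds, with the $n$-letter
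empirical rate-function, under exactly the hypotheses of Chi's theorem
(Theorem~1). In that case there is also a version for individual strings
(Theorem~6). If the mixing inequality holds with no gap between past and future,
Theorem~1 allows any distortion measure with a finite second moment, which
improves (\ref{eq:YZ}) for i.i.d.\ codebooks as well. Two examples show what goes
wrong under weaker conditions on the distortion.

Section~3 gives the corresponding second order generalized AEP. Its error is
$O(\log\log n)$ when both processes are $\psi^\pm$-mixing and the distortion is
bounded. Section~4 contains applications. The two probabilistic estimates on
which these results rest are proved in the appendices.

\section{The Generalized AEP up to a Constant}

\subsection{Notation and Definitions}

Let $\Xp$ and $\Yp$ be independent stationary processes with values in Polish
alphabets $A$ and $\hat A$. Their laws are $\BBP$ and $\BBQ$, their
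$n$-dimensional marginals are $P_n$ and $Q_n$, and $P=P_1$, $Q=Q_1$. The source
$\Xp$ is always ergodic. Given a measurable $\rho:A\times\hat A\to[0,\infty)$,
put
$$\rho_n(x_1^n,y_1^n)=\frac1n\sum_{i=1}^n\rho(x_i,y_i),\qquad
B(x_1^n,D)=\{y_1^n:\rho_n(x_1^n,y_1^n)\le D\},$$
$$\Dav=E\rho(X_1,Y_1),\qquad
\Dmin^{(n)}=E_{P_n}\Big[\operatorname*{ess\,inf}_{Y_1^n\sim Q_n}
\rho_n(X_1^n,Y_1^n)\Big],\qquad \Dmin=\sup_n\Dmin^{(n)}.$$
Logarithms are natural. The letters $K$ and $c$ denote positive, finite,
non-random constants whose values may change, and $u\asymp v$ means
$v/K\le u\le Kv$. We write $O_P(1)$ for a sequence $\xi_n$ with
$\lim_{M\to\infty}\limsup_n\Pr\{|\xi_n|>M\}=0$.

Call a sequence of random elements $\{V_i\}$ {\em $(C,d)$-decoupled} if
\begin{equation}\label{eq:dec}
C^{-1}\Pr(F)\Pr(G)\le\Pr(F\cap G)\le C\Pr(F)\Pr(G)
\end{equation}
for all $t$, all $F\in\sigma(V_i:i\le t)$ and all $G\in\sigma(V_i:i>t+d)$.
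A stationary process is {\em $\psi^\pm$-mixing} precisely when it is
$(C,d)$-decoupled for some $C\ge1$ and some gap $d\ge0$. This covers every
$\psi$-mixing process, however slowly it mixes. Our two hypotheses are:
\begin{itemize}
\item[(H1)] $\Yp$ is $(C,d)$-decoupled and $\rho\le b$, for some finite $C,d,b$.
\item[(H2)] $\Yp$ is $(C,0)$-decoupled for some finite $C$, and
$E\rho^2(X_1,Y_1)<\infty$.
\end{itemize}
An essentially bounded $\rho$ can be truncated without affecting any almost sure
statement. Under (H2) the product $db$ is to be read as zero.

Two elementary facts will be used often. First, (\ref{eq:dec}) extends from
rectangles to all measurable sets. Hence the joint law of $r$ successive groups
of variables, separated by at least $d$ indices, is within a factor $C^{r-1}$ of
the product of their laws. Second:
\begin{itemize}
\item[(P)] If a probability measure has density $f_1(u)f_2(v)\omega(u,v)$ with
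respect to a product measure, where $0<\omega_0\le\omega\le\omega_1$, then it is
within a factor $(\omega_1/\omega_0)^2$ of the product of its marginals.
\end{itemize}
Indeed, if $f_1$ and $f_2$ are normalized to be probability densities, then
$\omega_0\le1\le\omega_1$, and the $j$th marginal density lies between
$\omega_0f_j$ and $\omega_1f_j$.

For a fixed string $x_1^n$ and an interval $I\subset[1,n]$, let
$S_I=\sum_{i\in I}\rho(x_i,Y_i)$ and $S_n=S_{[1,n]}$. For $\la\le0$ define
$$\LA_n(\la)=\LA_n(\la;x_1^n)=\log E_{Q_n}e^{\la S_n},\qquad
dQ_{n,\la}=e^{\la S_n-\LA_n(\la)}\,dQ_n.$$
Similarly, $Q_{I,\la}$ is the law of $(Y_i)_{i\in I}$ tilted by $e^{\la S_I}$.
Under $Q_{n,\la}$, the sum $S_n$ has mean $\LA_n'(\la)$ and variance
$\LA_n''(\la)$. The {\em empirical rate-function} is
$$R_n(x_1^n,D)=\frac1n\sup_{\la\le0}\,[\la nD-\LA_n(\la)].$$
This is the quantity $R_n(\delta_{x_1^n},Q_n,D)$ of \cite{Har}. For i.i.d.\ $\Yp$
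it equals $R_1(\hat P_n,Q,D)$.

\subsection{The Main Theorem}

\head{Theorem~1. Generalized AEP up to a Constant:}
Let $\Xp$ be stationary and ergodic, let $\Yp$ be stationary, and assume (H1) or
(H2). Then for every $D\in(\Dmin,\Dav)$ there is a non-random $K<\infty$ such
that
$$\Big|-\log Q_n(B(X_1^n,D))-nR_n(X_1^n,D)-\tfrac12\log n\Big|\le K
\qquad\mbox{eventually, w.p.1.}$$

\head{Discussion of Proof:}
If $\la<0$ solves $\LA_n'(\la)=nD$, the change of measure of Bahadur and Ranga
Rao \cite{BR} gives
$$Q_n(B(x_1^n,D))=e^{-nR_n(x_1^n,D)}\,\Theta_n,\qquad
\Theta_n=E_{Q_{n,\la}}\big[e^{\la(nD-S_n)};\,S_n\le nD\big].$$
For every $H>0$,
\begin{equation}\label{eq:theta}
e^{\la H}\,Q_{n,\la}\{nD-H\le S_n\le nD\}\;\le\;\Theta_n\;\le\;
\frac{\sup_yQ_{n,\la}\{|S_n-y|\le1\}}{1-e^{\la}}.
\end{equation}
So we need to know that the tilted variance is of order $n$, and that bounded
intervals near the mean have tilted probability of order $n^{-1/2}$. The next
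two propositions derive such estimates from (\ref{eq:dec}) alone, without
stationarity. They are proved in Appendices~A and~B.

\head{Proposition~2. Comparison of Variances:}
If $V_1,\dots,V_N$ are $(C,0)$-decoupled and $u_i=u_i(V_i)$ are real and square
integrable, then $\Var(\sum_iu_i)\asymp\sum_i\Var(u_i)$, with constants depending
only on $C$.

\head{Proposition~3. Local Estimates:}
Let $Z_1,\dots,Z_n$ be $(C,d)$-decoupled, with $EZ_i=0$ and $|Z_i|\le b$. Write
$T_I=\sum_{i\in I}Z_i$, $\sigma_I^2=\Var(T_I)$, $T=T_{[1,n]}$,
$\sigma=\sigma_{[1,n]}$ and $T^*=\max_{t\le n}|T_{[1,t]}|$. The following hold,
with constants depending only on $C,d,b$ and, in (d), on $M$.
\begin{itemize}
\item[(a)] If an interval $I$ is partitioned into intervals $I_1,\dots,I_\ell$,
then $\sigma_I^2+\ell\asymp\sum_j(\sigma_{I_j}^2+1)$. In particular
$\sigma^2\le Kn$. Moreover, $[1,n]$ has a partition into at most $K(\sigma^2+1)$
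intervals $I$ with $\sigma_I\le K$.
\item[(b)] For all $a\ge0$,
$$\Pr\{T^*>a+K(\sigma+1)\}\le K\Pr\{|T|>a\},\qquad
\Pr\{|T|>a\}\le2e^{-ca/(\sigma+1)}.$$
\item[(c)] $\sup_y\Pr\{|T-y|\le1\}\le K/\sigma$.
\item[(d)] For each $M$ there is a $K_M$ such that, if $\sigma\ge K_M$ and
$|y|\le M\sigma$, then $\Pr\{y-K_M\le T\le y\}\ge1/(K_M\sigma)$.
\end{itemize}

Two lemmas prepare for the proof of Theorem~1, which is completed in
Sections~2.3 and~2.4.

\head{Lemma~4. Tilted Measures:}
Assume (H1) or (H2), and let $L<\infty$. Uniformly in $n$, $x_1^n$ and
$\la\in[-L,0]$:
\begin{itemize}
\item[(i)] Under $Q_{n,\la}$, the sequence $Y_1^n$ is $(K,d)$-decoupled.
\item[(ii)] The marginal of $Q_{n,\la}$ on any interval $I$ is within a factor
$K$ of $Q_{I,\la}$.
\item[(iii)] $|\LA_n(\la;x_1^n)-\LA_t(\la;x_1^t)-\LA_{n-t}(\la;x_{t+1}^n)|\le
c_\la$ for all $t$, where $c_\la=\log C+|\la|db$.
\end{itemize}

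\head{Proof:}
Any $d$ indices contribute a factor in $[e^{-|\la|db},1]$ to $e^{\la S_n}$.
Removing the contribution of $(t,t+d]$ and using (\ref{eq:dec}) gives (iii) and,
with (P), gives (i). For (ii), remove the $d$ indices on each side of $I$. For
every nonnegative function $F$ of $(Y_i)_{i\in I}$ we get
$E[Fe^{\la S_n}]\asymp\gamma E[Fe^{\la S_I}]$, where $\gamma$ does not depend on
$F$. Now divide by the case $F=1$. \qed

\head{Lemma~5. Reduction to a Partial Sum:}
Assume (H1) or (H2). For each $\la\le0$ there is a square integrable function
$g_\la(X_1^\infty)$, bounded under (H1), such that
\begin{equation}\label{eq:add}
\Big|\LA_n(\la;X_1^n)-\sum_{i=1}^ng_\la(X_i^\infty)\Big|\le c_\la
\qquad\mbox{for all $n$, w.p.1.}
\end{equation}
With probability one, $\LA_n(\la)/n\to\LA(\la):=Eg_\la$ locally uniformly on
$(-\infty,0)$. If $D>\Dmin$, there is an $L\ge1$ such that
\begin{equation}\label{eq:L}
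\LA(-L)>-LD,\qquad\mbox{and}\qquad\LA_n'(-L)<nD\quad\mbox{eventually, w.p.1.}
\end{equation}

\head{Proof:}
Put $F_{i,j}=\LA_{j-i+1}(\la;X_i^j)$ and $F_{j+1,j}=0$. By Jensen's inequality
$|F_{1,1}|\le|\la|E_Q\rho(X_1,Y)$, which is square integrable. By Lemma~4(iii),
the averages $\gamma_m=m^{-1}\sum_{j=1}^m(F_{1,j}-F_{2,j})$ are within $c_\la$ of
$F_{1,1}$. Let $g_\la$ be a weak $L^2$ limit of a subsequence. For fixed $n$,
telescoping shows that $\sum_{i\le n}\gamma_m(X_i^\infty)$ differs by $O(1/m)$ in
$L^2$ from
$$\frac1m\sum_{j=n+1}^{n+m}(F_{1,j}-F_{n+1,j}),$$
which is within $c_\la$ of $F_{1,n}$. The functions within $c_\la$ of $F_{1,n}$
form a weakly closed set, and (\ref{eq:add}) follows. In particular
$|E\LA_m(\la)-m\LA(\la)|\le c_\la$, so $\LA$ is convex. The ergodic theorem and
convexity give the locally uniform convergence.

As $\la\to-\infty$, dominated convergence gives
$E\LA_m(\la)/(m\la)\to\Dmin^{(m)}$. Hence
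$\limsup_{\la\to-\infty}\LA(\la)/\la\le\Dmin+db/m$ for every $m$, which yields the
first part of (\ref{eq:L}). The second follows from the convexity bound
$\LA_n'(-L)\le-\LA_n(-L)/L$. \qed

\subsection{Generalized AEP When $\rho$ is Bounded}

Under (H1), the source plays no role in the basic estimate.

\head{Theorem~6. Generalized AEP for Individual Strings:}
Assume (H1) and let $L\ge1$. There is a constant $K=K(C,d,b,L)$ with the following
property. If $x_1^n\in A^n$ satisfies $\sigma_n^2:=\Var_{Q_n}(S_n)\ge K$, and
$nD=\LA_n'(\la)$ for some $\la\in[-L,-1/L]$, then
$$\big|-\log Q_n(B(x_1^n,D))-nR_n(x_1^n,D)-\log\sigma_n\big|\le K.$$

\head{Proof:}
By Lemma~4(i), Proposition~3 applies to the centered variables $\rho(x_i,Y_i)$
under each $Q_{n,\la}$, $\la\in[-L,0]$. We claim that, for every string,
\begin{equation}\label{eq:harnack}
\LA_n''(\la)+1\asymp\sigma_n^2+1,\qquad\la\in[-L,0].
\end{equation}
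Fix $\la$. By Proposition~3(a), we can partition $[1,n]$ into
$\ell\le K(\LA_n''(\la)+1)$ intervals $I$ such that $S_I$ has variance at most $K$
under $Q_{n,\la}$. Let $m_I$ be its mean. By Proposition~3(b), the variables
$S_I-m_I$ have uniformly exponential tails.

Let $\la'\in[-L,0]$. By Lemma~4(ii), the marginal of $Q_{n,\la'}$ on $I$ has
density at most $Ke^{(\la'-\la)(S_I-m_I)}$ with respect to that of $Q_{n,\la}$;
the normalizing constant is bounded below by Jensen's inequality. So there is a
constant $\epsilon>0$ such that each $S_I$ has variance at most $K$ under
$Q_{n,\la'}$ whenever $|\la'-\la|\le\epsilon$. Proposition~3(a) then gives
$\LA_n''(\la')+1\le K\ell\le K(\LA_n''(\la)+1)$. Using this at most
$\lceil L/\epsilon\rceil$ times in either direction proves (\ref{eq:harnack}).

For $\sigma_n$ large, Proposition~3(c), Proposition~3(d) with $y=0$, and
(\ref{eq:theta}) now give $\Theta_n\asymp1/\sigma_n$. \qed

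\head{Proof of Theorem~1 under (H1):}
By the ergodic theorem $\LA_n'(0)/n\to\Dav>D$. With (\ref{eq:L}), this shows that
eventually $\LA_n'(\la_n)=nD$ for some $\la_n\in(-L,0)$. By (\ref{eq:harnack}),
$$\tfrac12n(\Dav-D)\le\int_{\la_n}^0\LA_n''(\la)\,d\la\le K|\la_n|(\sigma_n^2+1).$$
Since $\sigma_n^2\le Kn$ and $|\la_n|\le L$, we get $\sigma_n^2\asymp n$ and
\begin{equation}\label{eq:curv}
-L\le\la_n\le-c,\qquad\LA_n''(\la)\asymp n\ \mbox{ for all }\la\in[-L,0),
\qquad\mbox{eventually, w.p.1.}
\end{equation}
Theorem~6 completes the proof. \qed

\subsection{Generalized AEP When $\rho$ is Not Bounded}

When there is no gap, conditioning on some of the letters preserves decoupling.
We use this to remove the large distortion values.

\head{Proof of Theorem~1 under (H2):}
Fix a typical source realization, take $n$ large, and let $\la\in[-L,0)$, with
$L$ as in (\ref{eq:L}). Tilting a nonnegative variable by a decreasing function of
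itself does not increase its second moment. Hence Proposition~2, Lemma~4 and the
ergodic theorem give
$$\LA_n''(\la)\le K\sum_{i=1}^nE_Q\rho^2(x_i,Y)\le Kn.$$
Since $\LA_n'(0-)/n\to\Dav$, the equation $\LA_n'(\la_n)=nD$ has a solution in
$[-L,-c]$.

As $\Dmin^{(1)}<\Dav$, the variable $\rho(x,Y)$ is nondegenerate for a set of $x$
of positive probability. We can therefore choose $b<\infty$, $\epsilon>0$ and
$A_0\subset A$ with $P(A_0)>0$ as follows. For $x\in A_0$, the event
$\{\rho(x,Y)\le b\}$ has $Q$-probability at least $1/2$, and $\rho(x,Y)$ has
variance at least $\epsilon$ under $Q^{(x)}=Q(\,\cdot\mid\rho(x,Y)\le b)$. Let
$${\cal J}=\{i\le n:x_i\in A_0,\ \rho(x_i,Y_i)\le b\},$$
and let ${\cal G}$ be generated by ${\cal J}$ and the letters $Y_i$,
$i\notin{\cal J}$. From now on we work under $Q_{n,\la}$.

By (\ref{eq:dec}), $Q_n$ has a density $q_n$ with respect to $Q^n$. For each $t$ it
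is almost everywhere within a factor $C$ of $q_t(y_1^t)q_{n-t}(y_{t+1}^n)$. Given
${\cal G}$, the vector $(Y_i)_{i\in{\cal J}}$ has density proportional to
$q_n(y_1^n)\prod_{i\in{\cal J}}e^{\la\rho(x_i,y_i)}$ with respect to
$\prod_{i\in{\cal J}}Q^{(x_i)}$. By (P) it is $(C^4,0)$-decoupled. Since
$q_n\asymp q_{i-1}(y_1^{i-1})q_{n-i}(y_{i+1}^n)$, its $i$th marginal is within a
constant factor of $Q^{(x_i)}$. Proposition~2 gives
$$\Var(S_n\mid{\cal G})\asymp|{\cal J}|.$$

By Lemma~4(ii), $\Pr\{i\in{\cal J}\}\ge c$ whenever $x_i\in A_0$, so
$E|{\cal J}|\ge cn$. By Proposition~2, $\Var|{\cal J}|\le Kn$. Thus
$\Var(S_n\mid{\cal G})\asymp n$ outside an event of probability at most $K/n$. It
follows that $\LA_n''(\la)\ge cn$, so (\ref{eq:curv}) holds under (H2) as well.

Now take $\la=\la_n$. Proposition~3(c), applied conditionally on ${\cal G}$, gives
$\sup_y\Pr\{|S_n-y|\le1\}\le K/\sqrt n$. The variable $E[S_n\mid{\cal G}]$ has mean
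$nD$ and variance at most $Kn$. So with probability at least $1/2$ we have both
$|nD-E[S_n\mid{\cal G}]|\le K\sqrt n$ and $\Var(S_n\mid{\cal G})\asymp n$. On this
event Proposition~3(d) applies, and we obtain
$\Pr\{nD-K\le S_n\le nD\}\ge c/\sqrt n$. By (\ref{eq:theta}),
$\Theta_n\asymp n^{-1/2}$. \qed

\subsection{The Conditions on the Distortion}

In each of the next two examples the conclusion of Theorem~1 fails.

\head{Example~1: I.I.D.\ codebook, all moments below the second.}
Let $\Xp$ be i.i.d.\ on $\{1,2,\dots\}$ with $P(k)$ proportional to $k^{-3}$, and
let $\Yp$ be i.i.d.\ uniform on $[0,1]$. Put $\rho(k,y)=k$ if $y>1/(1+e^k)$, and
$\rho(k,y)=0$ otherwise. Then $E\rho^p<\infty$ for all $p<2$. Regard the letter $k$
as a word of type $k$. Under the tilt $\la^*=-1$ its distortion is uniform on
$\{0,k\}$, with variance $v_k=k^2/4$.

\head{Example~2: Markov codebook, all moments finite.}
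Let $U_i$ be i.i.d.\ bits with $\Pr\{U_i=1\}=2/3$, and $Y_i=(U_i,U_{i+1})$. This
process is $(1,1)$-decoupled. Put $\rho(x,(u,v))=u+x|u-v|$. For $k\ge0$, the word of
type $k$ consists of $2^k-1$ letters $k$ followed by one letter $0$. Let $\Xp$ be the
stationary concatenation of i.i.d.\ words, with type probabilities proportional to
$4^{-k}$. Then $P(k)=O(2^{-k})$, so all moments of $\rho$ are finite.

Under the tilt $\la^*=-\log2$, the bits along a word of type $k$ form a symmetric
chain that changes state with probability $1/(1+2^k)$. The total distortion of the
word takes each of the values $0$ and $2^k$ with probability at least $1/(2e)$. Its
variance therefore satisfies $v_k\ge c4^k$.

\medskip

In both examples, the distortions of different words are independent and
integer-valued under $Q_{n,\la}$. Words of type $k$ occur with a frequency $f_k>0$
per letter, and $\sum_kf_kv_k=\infty$. By the strong law, $\LA_n/n$ converges to
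$\LA=\sum_kf_k\LA^{(k)}$, where $\LA^{(k)}$ is the log-moment generating function for
type $k$; the two incomplete words at the ends are negligible. This limit is strictly
convex and differentiable on $(-\infty,0)$. Take $D=\LA'(\la^*)$. Then
$0=\Dmin<D<\Dav$ and $\la_n\to\la^*$.

Fix $m$. There is a $\theta_m>0$ such that, for $|\theta|\le\theta_m$ and large $n$,
the characteristic function of a word of type $k\le m$ has modulus at most
$e^{-v_k\theta^2/4}$. For $\theta_m\le|\theta|\le\pi$, the characteristic function of
$S_n$ is exponentially small, because words of the lowest type have
$\{0,1\}$-valued distortion. Fourier inversion gives
$$\limsup_{n\to\infty}\sqrt n\,\max_jQ_{n,\la_n}\{S_n=j\}
\le\Big(\pi\sum_{k\le m}f_kv_k\Big)^{-1/2}.$$
Letting $m\to\infty$ and using (\ref{eq:theta}), we find that in both examples
$$-\log Q_n(B(X_1^n,D))-nR_n(X_1^n,D)-\tfrac12\log n\to\infty\qquad\mbox{w.p.1.}$$

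\head{Historical Remarks:}
The first order statement (\ref{eq:first}) is known in some situations not covered
here. Chi \cite{Chi2} treated a weaker mixing condition. Harrison \cite{Har} gave
necessary and sufficient conditions, for all $D$ and without moment assumptions,
under the mixing condition in (H2).

The sharper estimates that we know of use additional structure. Besides \cite{YZ},
they include the nonasymptotic bound of Kostina and Verd\'u \cite{KV} for memoryless
sources, the conditional strong large deviations theorem of Bovier and Mayer
\cite{BM} for weighted i.i.d.\ sums, and the lossy AEP of Tasci and Kostina \cite{TK}
for Gaussian sources with memory. The closest result to Theorem~6 is the large
deviations local limit theorem of Dolgopyat and Sarig \cite{DS}, for bounded additive
functionals of uniformly elliptic inhomogeneous Markov chains. Where it applies it
also identifies the constant term, which we do not do. For Markov chains,
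Proposition~2 and related local limit theorems can be found in \cite{MPP}. Classical
results on linear growth of the variance without a Markov property, such as
\cite{Br81}, assume a rate of decay of correlations. Lemma~5 is a measurable relative
of Cuneo's theorem \cite{Cu} on almost additive potentials.

\section{The Second Order Generalized AEP}

We now replace the empirical rate-function by a partial sum of a stationary process,
as is done for i.i.d.\ codebooks in \cite[Corollary~19]{DK}.

\head{Theorem~7. Second Order Generalized AEP:}
Under the assumptions of Theorem~1, the function $\la D-\LA(\la)$ has a unique
maximizer $\la^*<0$ on $(-\infty,0]$, and its maximum is the rate
$R=R(\BBP,\BBQ,D)$ in (\ref{eq:first}). Let
$$g=\LA(\la^*)-g_{\la^*},\qquad\zeta_n=\LA_n'(\la^*;X_1^n)-nD,$$
so that $g$ is centered and square integrable.
\begin{itemize}
\item[(a)] With probability one,
$$-\log Q_n(B(X_1^n,D))=nR+\sum_{i=1}^ng(X_i^\infty)+\tfrac12\log n+\Delta_n+O(1),$$
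where $\Delta_n\asymp\zeta_n^2/n$ eventually, and the $O(1)$ term is eventually
bounded by a non-random constant.
\item[(b)] If (H1) holds and $\Xp$ is also $\psi^\pm$-mixing, then
$\Delta_n=O(\log\log n)$ w.p.1, and $\Delta_n=O_P(1)$.
\end{itemize}

\head{Remark~1:}
For i.i.d.\ $\Yp$ the construction gives $g_\la=\LA_1(\la;X_1)$, and $\zeta_n$ is a
partial sum of a centered function of the $X_i$. Part~(a), with the law of the
iterated logarithm used in \cite{DK}, then recovers \cite[Corollary~19]{DK}. For
codebooks with memory we prove the $O(\log\log n)$ bound only for
$\psi^\pm$-mixing sources, and not for the $\alpha$-mixing sources allowed there.

\head{Proof:}
(a) By (\ref{eq:curv}), $\LA$ is strictly convex on $[-L,0]$ and satisfies
$\LA(\la)\le\la\Dav+K\la^2$ there. So the concave function $\la D-\LA(\la)$ vanishes
at $0$ and is positive just to the left of $0$. It is negative at $-L$ by
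(\ref{eq:L}). It therefore has a unique maximizer $\la^*\in(-L,0)$. Put
$$\Delta_n=nR_n(X_1^n,D)-[\la^*nD-\LA_n(\la^*)].$$
Taylor's formula at $\la_n$ and (\ref{eq:curv}) give
$\Delta_n\asymp n(\la_n-\la^*)^2$ and $|\zeta_n|\asymp n|\la_n-\la^*|$. The expansion,
with $R=\la^*D-\LA(\la^*)$, now follows from Theorem~1 and (\ref{eq:add}). Locally
uniform convergence of $\LA_n/n$ gives $\Delta_n=o(n)$, so this $R$ is the rate in
(\ref{eq:first}).

(b) Choose $C$ and $d$ that serve for both processes. It suffices to prove
\begin{equation}\label{eq:subg}
E\exp\Big(\frac cN\max_{n\le N}\zeta_n^2\Big)\le K\qquad\mbox{for all }N.
\end{equation}
Indeed, this gives $\zeta_n^2/n=O_P(1)$, and the Borel--Cantelli lemma along $N=2^j$
gives $\zeta_n^2/n=O(\log\log n)$.

We first bound the mean. Let $f=E\LA_n$. On $[2\la^*,0]$ we have $f''\le Kn$ and
$|f-n\LA|\le K$. By the maximality of $\la^*$, for $|s|\le|\la^*|$,
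$$nsD-K\le f(\la^*+s)-f(\la^*)\le sf'(\la^*)+Kns^2.$$
Taking $s=\pm\la^*/\sqrt n$ shows that $|E\zeta_n|\le K\sqrt n$.

Let $W$ be the joint law under which $X_1^N\sim P_N$ and, given $X_1^N$,
$Y_1^N\sim Q_{N,\la^*}$. For $|s|\le1$ let $W_s$ be $W$ tilted by $e^{sS_N}$. Under
$P_N\times Q_N$ the pairs $(X_i,Y_i)$ are $(C^2,d)$-decoupled. With respect to this
measure, $W_s$ has density proportional to
$\exp[(\la^*+s)S_N-\LA_N(\la^*;X_1^N)]$. By Lemma~4(iii) this is, up to a bounded
factor, a function of the pairs with $i\le t$ times a function of the pairs with
$i>t+d$. By (P), the pairs are $(K,d)$-decoupled under every $W_s$.

Proposition~3(a) gives $\Var_{W_s}(S_N)\le KN$, and hence
$E_We^{s(S_N-E_WS_N)}\le e^{KNs^2}$ for $|s|\le1$. Since $0\le S_N\le bN$, it follows
that $W\{|S_N-E_WS_N|>a\sqrt N\}\le2e^{-ca^2}$ for all $a\ge0$. By Proposition~3(b),
the maximum $T^*=\max_{n\le N}|S_n-E_WS_n|$ satisfies $E_W\exp(c\,T^{*2}/N)\le K$.

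Finally, by Lemma~4(ii),
$$\big|E_W[S_n\mid X_1^N]-\LA_n'(\la^*)\big|
\le KE_{Q_{n,\la^*}}|S_n-\LA_n'(\la^*)|\le K\sqrt n.$$
Together with the bound on $E\zeta_n$, this gives
$\max_{n\le N}|\zeta_n|\le E_W[T^*\mid X_1^N]+K\sqrt N$. Jensen's inequality yields
(\ref{eq:subg}). \qed

\section{Applications}

Let $i_n$ be the position of the first codeword in $B(X_1^n,D)$, in a codebook of
independent words with distribution $Q_n$. Let
$W_n=\inf\{i\ge1:Y_i^{i+n-1}\in B(X_1^n,D)\}$ be the waiting time for a $D$-close
match in the database $\Yp$.

\head{Corollary~8. Random Codes and Waiting Times:}
Under the assumptions of Theorem~1,
\begin{align*}
\log i_n&=nR_n(X_1^n,D)+\tfrac12\log n+O_P(1),\\
\log W_n&=nR_n(X_1^n,D)+O(\log n)\qquad\mbox{w.p.1.}
\end{align*}
If (H1) holds and $\Xp$ is $\psi^\pm$-mixing, then $nR_n(X_1^n,D)$ may be replaced by
$nR+\sum_{i\le n}g(X_i^\infty)$ in both statements.

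\head{Proof:}
We use the strong approximation argument of \cite[Section~3]{DK}. Let
$p_n=Q_n(B(X_1^n,D))$, which is eventually positive. Given $\Xp$, the index $i_n$ is
geometric with parameter $p_n$, so $\log(i_np_n)=O_P(1)$. Also, given $\Xp$,
$$\Pr\{W_n\le m\}\le mp_n,\qquad\Pr\{W_n>m(n+d)\}\le(1-p_n/C)^m.$$
The second bound comes from applying (\ref{eq:dec}) to $m$ windows separated by $d$
indices. By the Borel--Cantelli lemma, $\log(W_np_n)=O(\log n)$ w.p.1. Now apply
Theorems~1 and~7. \qed

\appendix

\section{Proof of Proposition~2}

The proof constructs a bounded, monotone function $\Omega$ of intervals, and shows that
dependence across a gap forces $\Omega$ to increase. The dependence can then be summed
over all scales. The use of events on which the ratio in (\ref{eq:dec}) is nearly
extremal is in the spirit of Bradley \cite{Br83}. The final induction is modeled on the
extrapolation method for Carleson measures of Lewis and Murray \cite{LM}.

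Notation in each appendix is local to it, and $\|\cdot\|$ is a Hilbert space norm,
usually that of $L^2$. We begin with a Hilbert space form of the estimates for bases due
to Gurarii and Gurarii \cite{GG} and James \cite{Ja}.

\head{Lemma~9:}
Let $u_1,\dots,u_k$ be vectors in a real or complex Hilbert space, and let $0<\delta\le1$.
Suppose that $\|u+v\|^2\ge\delta(\|u\|^2+\|v\|^2)$ for every $j$, every $u$ in the span
of $u_1,\dots,u_j$, and every $v$ in the span of $u_{j+1},\dots,u_k$. Then, for some
$\kappa>0$ and $K$ depending only on $\delta$,
\begin{equation}\label{eq:crude}
\Big\|\sum_iu_i\Big\|^2\le2k^{1-\kappa}\sum_i\|u_i\|^2,\qquad
\sum_i\|u_i\|^2\le Kk^{1-\kappa}\Big\|\sum_iu_i\Big\|^2.
\end{equation}

\head{Proof:}
The parallelogram law gives $\|u+v\|^2\le(2-\delta)(\|u\|^2+\|v\|^2)$. Repeated halving
proves the first bound with exponent $\log_2(2-\delta)$. Set
$1-\kappa=\log_2(2-\delta/2)$.

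Discard zero vectors. The others form a basis of their span, whose partial sum
projections $\Pi_j$ satisfy $\|\Pi_j\|,\|1-\Pi_j\|\le\delta^{-1/2}$. Taking adjoints, the
dual basis $\{u_i^*\}$ satisfies the hypothesis with $\delta/2$. Moreover
$\|u_i\|\|u_i^*\|=\|\Pi_i-\Pi_{i-1}\|\le2\delta^{-1/2}$. The first bound, applied to the
vectors $\|u_i\|^2u_i^*$, gives
$$\sum_i\|u_i\|^2=\Big\langle\sum_iu_i,\sum_i\|u_i\|^2u_i^*\Big\rangle
\le\Big\|\sum_iu_i\Big\|\Big(\frac8\delta\,k^{1-\kappa}\sum_i\|u_i\|^2\Big)^{1/2},$$
which is the second bound. \qed

For the rest of this appendix, $V_1,\dots,V_N$ are $(C,0)$-decoupled with law $P$, and
constants depend only on $C$. Lemma~9 applies, with $\delta=1/C$, to centered functions of
successive disjoint intervals.

\paragraph{Definitions.}
An interval is a set $J=(a,a']$ with $0\le a\le a'\le N$. Its {\em cuts} are the integers
$t\in[a,a']$. An empty interval thus has a position and one cut, and $J\subset I$ means
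that every cut of $J$ is a cut of $I$.

Write $V_J=(V_i)_{i\in J}$, and $P_J$ for its law. If an index set $L$ lies to the left of
an index set $R$, put
$$f_{L,R}=\frac{dP_{L\cup R}}{d(P_L\times P_R)}\in[C^{-1},C],\qquad
\chi(L,R)=\|f_{L,R}-1\|_{L^2(P_L\times P_R)}.$$
Then $\chi\le C$, and $\chi$ is increasing in both sets. For centered $u(V_L)$ and $v(V_R)$
we have $|Euv|\le\chi(L,R)\|u\|\|v\|$. For intervals $G\subset I$, let
$\chi_I(G)=\chi(L,R)$, where $L$ and $R$ are the parts of $I$ on the two sides of $G$.

Let $h_t=d(P_{(0,t]}\times P_{(t,N]})/dP\in[C^{-1},C]$. A {\em strategy} on $J$ is a family
of functions $w_t(V_J)\ge0$, indexed by the cuts of $J$, whose sum $w$ satisfies $Ew=1$ and
$\Var(w)\le1$. Its {\em value} is $E\sum_tw_th_t$, a number in $[C^{-1},C]$. Let $\Phi^+(J)$
and $\Phi^-(J)$ be the supremum and the infimum of these values, and put
$$\Omega(J)=\Phi^+(J)-\Phi^-(J)\in[0,C].$$
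A strategy on $J$ is also one on any $I\supset J$. Hence $\Phi^+$, $-\Phi^-$ and $\Omega$
are increasing.

\head{Lemma~10:}
There are constants $k$ and $K$ with the following property. Suppose $G\subset I$, and $G$
is divided into successive, possibly empty, intervals $G_1,J_1,\dots,J_k,G_2$. Then
$$\chi_I(G)\le\tfrac14[\chi_I(G_1)+\chi_I(G_2)]+\frac Kk\sum_{i=1}^k[\Omega(I)-\Omega(J_i)].$$

\head{Proof:}
Let $L,R$ be the parts of $I$ on the two sides of $G$, and let $M=\bigcup_iJ_i$. Put
$\epsilon=\chi_I(G_1)+\chi_I(G_2)$ and $\theta=(2k^{-\kappa})^{1/2}$, with $k$ large enough
that $\theta\le1/2$. The constants $K$ below do not depend on $k$. Write $E^\times$ for
expectation under $P_L\times P_R$, and fix $\phi(V_L,V_R)\ge0$ with $E^\times\phi^2\le1$.

Choose a strategy $(w_t^i)$ on each $J_i$, with sum $w^i$ and value $a_i$. Their average
$w_t=k^{-1}\sum_iw^i_t$ is a strategy with value $a=k^{-1}\sum_ia_i$. By (\ref{eq:crude}),
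its sum $w$ satisfies $\|w-1\|\le\theta$. We claim that
\begin{equation}\label{eq:two}
|E[\phi w]-E\phi|\le K\theta\epsilon,\qquad
\Big|E\Big[\phi\sum_tw_th_t\Big]-aE^\times\phi\Big|\le K\theta\epsilon.
\end{equation}

Under $P_L\times P_M\times P_R$, the function $\phi(w-1)$ has mean zero and norm at most
$\theta$. The density of $P_{L\cup M\cup R}$ with respect to this product is
$f_{L,M\cup R}f_{M,R}$, whose $L^2$ distance from $1$ is at most $K\epsilon$. The
Cauchy--Schwarz inequality gives the first claim.

For the second, let a cut $t$ divide $J=J_i$ into $J'$ and $J''$. Then
$$E[\phi w_t^ih_t]=\int\phi\,w_t^i\,f_{L,J'}\,f_{J'',R}\;dP_L\,dP_{J'}\,dP_{J''}\,dP_R.$$
If both densities are replaced by $1$, the sum over $t$ is $a_iE^\times\phi$. Since
$P_{J'}\times P_{J''}\le CP_J$, the total error is at most
$$C^2\int\phi\,w^i\Big(\max_t|f_{L,J'}-1|+\max_t|f_{J'',R}-1|\Big)\,dP_L\,dP_J\,dP_R.$$
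Under this product measure $\|\phi w^i\|\le\sqrt2$, the sequence $f_{L,J'}$ is a martingale
in $t$, and $f_{J'',R}$ is a reversed martingale. By Doob's inequality the error is at most
$K[\chi(L,J_i)+\chi(J_i,R)]$.

Now fix the value of $V_L$. Under $P_M$, the function $F_i=f_{L,J_i}-1$ is the conditional
expectation of the centered function $F=f_{L,M}-1$ given $V_{J_i}$. By (\ref{eq:crude}),
$$\sum_i\|F_i\|^2=\Big\langle F,\sum_iF_i\Big\rangle
\le\|F\|\Big(k\theta^2\sum_i\|F_i\|^2\Big)^{1/2},$$
so $k^{-1}\sum_i\|F_i\|^2\le\theta^2\|F\|^2$. Integrating over $V_L$ gives
$k^{-1}\sum_i\chi(L,J_i)\le\theta\chi(L,M)\le\theta\epsilon$. The same bound holds for
$\chi(J_i,R)$, and (\ref{eq:two}) is proved.

Averaging has left room in the constraint $\Var(w)\le1$, which lets us perturb the strategy.
Take $s=1/(3C)$. Under $P$ we have $\|s\phi w\|\le sC\sqrt2\le1/2$. Therefore
$$\frac{w_t(1+s\phi)}{1+sE[\phi w]}$$
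is a strategy on $I$, and its value lies in $[\Phi^-(I),\Phi^+(I)]$. As $a$ lies in the same
interval, this implies
$$-2[a-\Phi^-(I)]\le s\Big(E\Big[\phi\sum_tw_th_t\Big]-aE[\phi w]\Big)\le2[\Phi^+(I)-a].$$
Insert (\ref{eq:two}) and recall that $a\in[C^{-1},C]$. Let $a_i\to\Phi^+(J_i)$ in the right
inequality, and $a_i\to\Phi^-(J_i)$ in the left one. We get
$$|E\phi-E^\times\phi|\le K\theta\epsilon+\frac Kk\sum_i[\Omega(I)-\Omega(J_i)].$$
Apply this with $\phi$ equal to the normalized positive and negative parts of $f_{L,R}-1$.
The same bound, with $K$ doubled, follows for $\chi_I(G)$. Finally, choose $k$ so that the
coefficient of $\epsilon$ is at most $1/4$. \qed

\head{Lemma~11:}
There are constants $\eta>0$ and $r$ with the following property. Given an interval $I$, call
a nonempty interval $J\subset I$ {\em full} if $\Omega(J)\ge\Omega(I)-\eta$. Let
$U_1,\dots,U_m$ be successive subintervals of $I$, with at least $r$ disjoint full intervals
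between any two of them. Then, for centered square integrable $u_j=u_j(V_{U_j})$,
$$\frac12\sum_j\|u_j\|^2\le\Big\|\sum_ju_j\Big\|^2\le\frac32\sum_j\|u_j\|^2.$$

\head{Proof:}
We use induction on $m$, the case $m=1$ being trivial. We may assume that
$v_j=\|u_j\|^2>0$ for all $j$. Choose real points $p_j$ with $p_{j+1}-p_j=v_j+v_{j+1}$. Take a
nondecreasing map from $I$ to the real line that sends $U_j$ to $p_j$, and sends $r$ full
intervals between $U_j$ and $U_{j+1}$ to the $r$ points dividing $[p_j,p_{j+1}]$ into equal
parts. Identify each real interval with its preimage, placed at the appropriate cut if it is
empty.

For $y\in\mathbb{R}$ and $\ell>0$ let
$$L=[y-2\ell,y-\ell],\quad G=(y-\ell,y+\ell),\quad R=[y+\ell,y+2\ell],\quad
I'=L\cup G\cup R.$$
By translation and scale invariance, for any $p<p'$ the set $\{(y,\ell):p\in L,\ p'\in R\}$
has the same measure $c_0\in(0,\infty)$ with respect to $dy\,d\ell/\ell^2$. Writing
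$u_L=\sum_{p_j\in L}u_j$, and similarly $u_R$, we have
$$\sum_{i<j}Eu_iu_j=\frac1{c_0}\iint_{\cal A}E[u_Lu_R]\,\frac{dy\,d\ell}{\ell^2},$$
where ${\cal A}$ is the set of $(y,\ell)$ for which both $L$ and $R$ contain some $p_j$. On
${\cal A}$ we have $\sum_{p_j\in I'}v_j\le4\ell$, and each of $u_L,u_R$ has fewer than $m$
terms. The induction hypothesis gives $\|u_L\|\|u_R\|\le3\ell$. Hence
\begin{equation}\label{eq:cov}
\Big|\sum_{i<j}Eu_iu_j\Big|\le\frac3{c_0}\iint_{\cal A}\chi_{I'}(G)\,\frac{dy\,d\ell}{\ell}.
\end{equation}

Apply Lemma~10 with $G_1,G_2$ the outer thirds of $G$, and $J_1,\dots,J_k$ equal parts of the
middle third. Then apply it in the same way to $G_1$ and $G_2$, and so on. As $\chi\le C$,
\begin{equation}\label{eq:iter}
\chi_{I'}(G)\le K\sum_{s\ge0}2^{-s}\,\frac1{k2^s}\sum_{J\in{\cal J}_s}[\Omega(I')-\Omega(J)].
\end{equation}
Here ${\cal J}_s$ consists of $k2^s$ intervals of radius $a_s\ell$, where $a_s=3^{-s-1}/k$.
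Their centers have the form $z=y+\beta\ell$, with $\beta\in(-1,1)$ independent of $(y,\ell)$.

Consider one such interval $J$, and change variables from $y$ to $z$. Put
$\omega_z(t)=\Omega((z-t,z+t))$, an increasing function of $t$. Then
$\Omega(I')-\Omega(J)\le\omega_z(3\ell)-\omega_z(a_s\ell)$. On ${\cal A}$ we have
$z\in(p_1,p_m)$ and $\ell\ge e(z)/4$, where $e(z)$ is the length of the cell $[p_j,p_{j+1})$
containing $z$. The integral over $\ell$ telescopes:
$$\int_{e(z)/4}^\infty[\omega_z(3\ell)-\omega_z(a_s\ell)]\,\frac{d\ell}\ell
\le\log\frac3{a_s}\cdot\big[\Omega(I)-\omega_z(a_se(z)/4)\big].$$
The last bracket is at most $C$. It is at most $\eta$ if $a_s>4/(r+1)$, because a full interval
is mapped within distance $e(z)/(r+1)$ of $z$. Since $p_m-p_1\le2\sum_jv_j$, we conclude from
(\ref{eq:cov}) and (\ref{eq:iter}) that
$$\Big|\sum_{i<j}Eu_iu_j\Big|\le K\Big(\sum_jv_j\Big)\sum_{s\ge0}2^{-s}\log\frac3{a_s}\,
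\big[\eta+C\,\mathbf{1}\{a_s\le4/(r+1)\}\big].$$
Here $K$ does not depend on $m$, $\eta$ or $r$. For $\eta$ small and $r$ large, the right side is
at most $\frac14\sum_jv_j$, which completes the induction. \qed

\head{Proof of Proposition~2:}
Center the $u_i$. We show by induction on $p\ge0$ that
$$\Big\|\sum_{i\in I}u_i\Big\|^2\asymp\sum_{i\in I}\|u_i\|^2
\qquad\mbox{whenever }\Omega(I)<p\eta,$$
with constants depending only on $C$ and $p$. This is vacuous for $p=0$, and it is the
proposition once $p\eta>C$.

Suppose it holds for $p$, and let $\Omega(I)<(p+1)\eta$. Starting from the left, remove from $I$
successive shortest nonempty intervals $J_1,\dots,J_m$ with $\Omega(J_j)\ge p\eta$. These are
full. The remainder $J_{m+1}$ is empty or has $\Omega<p\eta$, and the same is true of each
$J_j$, $j\le m$, with its last index deleted. For centered $u,v$ on opposite sides of a cut,
$C^{-1}(\|u\|^2+\|v\|^2)\le\|u+v\|^2\le2(\|u\|^2+\|v\|^2)$. So the induction hypothesis gives
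$$\|z_j\|^2\asymp\sum_{i\in J_j}\|u_i\|^2,\qquad\mbox{where }z_j=\sum_{i\in J_j}u_i,\quad
j\le m+1.$$
It remains to compare $\|\sum_jz_j\|^2$ with $\Sigma=\sum_j\|z_j\|^2$.

Lemma~11, applied to each residue class modulo $r+1$, shows that for any set $F$ of indices,
$$\Big\|\sum_{j\in F}z_j\Big\|^2\le\frac32(r+1)\sum_{j\in F}\|z_j\|^2.$$
This includes the upper bound. For the lower bound take $q\ge2r$. By averaging, there is a set $F$
made up of $r$ cyclically consecutive residue classes modulo $q$ such that
$\sum_{j\in F}\|z_j\|^2\le(r/q)\Sigma$. The other indices form runs of length at most $q$,
separated by $r$ full intervals. Apply Lemma~11 to the runs, and the second bound in
(\ref{eq:crude}) within each run. We obtain
$$\Big\|\sum_{j\notin F}z_j\Big\|^2\ge c\,q^{\kappa-1}\Sigma,\qquad\mbox{whereas}\qquad
\Big\|\sum_{j\in F}z_j\Big\|^2\le Kq^{-1}\Sigma,$$
with $c$ and $K$ independent of $q$. For a large constant $q$, the first norm is at least twice
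the second. The triangle inequality completes the proof. \qed

\section{Proof of Proposition~3}

Part~(b) uses the classical arguments of Ottaviani and Hoffmann-J{\o}rgensen; see \cite{Pe} for
mixing versions. Partitions into blocks of bounded variance are a known device for nonstationary
sums; see, for example, \cite{Haf}. For (c) and (d), we show that a bounded number of suitably
placed cuts is enough.

\paragraph{Part (a).}
Delete the first $\min(d,|I_j|)$ indices of each $I_j$. This changes $\sigma_{I_j}$ by at most $db$,
and the remaining sums form a $(C,0)$-decoupled sequence. There are at most $d\ell$ deleted
variables, and those in any one residue class modulo $d+1$ are $(C,0)$-decoupled. By
Proposition~2 their total has variance at most $K\ell$. Another application of Proposition~2, and
the triangle inequality, give the stated comparison.

Fix a large constant $s_0$. Starting from the left, remove successive shortest intervals $I$ with
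$\sigma_I\ge s_0$, and call them {\em units}. Each has $\sigma_I\le s_0+b$, and the leftover
interval has $\sigma_I<s_0$. Let $0=t_0<\dots<t_N$ be the endpoints of the units, and put
$T(j,j')=T_{(t_j,t_{j'}]}$. If $s_0$ is large enough, the comparison just proved gives
\begin{equation}\label{eq:units}
\Var T(j,j')\asymp j'-j,\qquad\sigma^2+1\asymp N+1.
\end{equation}
This proves the last assertion of (a).

\paragraph{Part (b).}
By (a) there is an $s=K(\sigma+1)\ge(d+1)b$ that bounds $\sigma_I$ for every interval $I$. Decompose
according to the first time $t$ at which $|T_{[1,t]}|$ exceeds a given level, and apply
(\ref{eq:dec}) to that event and to $T_{(t+d,n]}$. By Chebyshev's inequality, $|T_{(t+d,n]}|$ is at
most $2s$ with probability at least $1/2$, and exceeds $2Cs$ with probability at most $1/(4C^2)$.
Using the levels $a+3s$ and $a$, respectively, we get
$$\Pr\{T^*>a+3s\}\le2C\Pr\{|T|>a\},\qquad
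\Pr\{|T|>a+(2C+1)s\}\le\frac1{4C}\Pr\{T^*>a\}.$$
Together these give $\Pr\{|T|>a+(2C+4)s\}\le\frac12\Pr\{|T|>a\}$, which proves (b). Applying (b) to
subintervals, we also obtain
\begin{equation}\label{eq:third}
E|T(j,j')|^3\le K(j'-j)^{3/2}.
\end{equation}

\paragraph{Parts (c) and (d).}
We may assume that $N$ is large, so that $\sigma^2\asymp N$. Suppose $[1,n]$ is divided into $r$
intervals, and $T'$ is the sum of independent copies of their $r$ sums. Deleting the first $d$
indices of each interval and using (\ref{eq:dec}), we find that for all $y$ and $h$,
\begin{equation}\label{eq:indep}
\Pr\{|T-y|\le h\}\le C^r\Pr\{|T'-y|\le h+2rdb\},
\end{equation}
and the same with $T$ and $T'$ interchanged. We will use this only with $r$ bounded.

\head{Step 1: Characteristic functions are small on average.}
Let $\varphi_{j,j'}(\theta)=Ee^{i\theta T(j,j')}$. We claim that there are constants $\kappa>0$ and
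$\theta_0\in(0,1]$ such that
\begin{equation}\label{eq:gram}
\sum_{j<j'}|\varphi_{j,j'}(\theta)|^2\le KN^2(1+N\theta^2)^{-\kappa},\qquad|\theta|\le\theta_0.
\end{equation}
By (\ref{eq:units}), (\ref{eq:third}) and Taylor's formula, there are constants $\gamma,\delta>0$ such
that $|\varphi_{j,j+\ell}(\theta)|\le1-2\delta$ whenever $\gamma/2\le\ell\theta^2\le\gamma$. If
$N\theta^2\le\gamma$, then (\ref{eq:gram}) is trivial. Otherwise put
$\ell=\lfloor\gamma/\theta^2\rfloor\le N$, which exceeds $2d$ when $\theta_0$ is small.

Consider the unit vectors $\xi_j=e^{i\theta T(0,j)}$, $0\le j\le N$, in complex $L^2$. Let $u$ be in
the span of $\xi_0,\dots,\xi_j$, and $v$ in the span of $\xi_{j+\ell},\dots,\xi_N$. Then $u'=u/\xi_j$
depends only on the variables up to $t_j$, and $v'=v/\xi_{j+\ell}$ only on those after $t_{j+\ell}$.
Let $\omega=e^{i\theta T^\circ}$, where $T^\circ$ is $T(j,j+\ell)$ with $d$ terms deleted at each end.
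For small $\theta_0$ we have $|E\omega|\le1-\delta$. Decoupling the three variables $u',\omega,v'$
gives
$$\|u'+\omega v'\|^2\ge C^{-2}\big(\|u\|^2+\|v\|^2-2(1-\delta)\|u\|\|v\|\big)
\ge C^{-2}\delta\big(\|u\|^2+\|v\|^2\big).$$
Also $\|u+v\|\ge\|u'+\omega v'\|-2db|\theta|\,\|v\|$. So, after decreasing $\theta_0$,
$$\|u+v\|^2\ge c\big(\|u\|^2+\|v\|^2\big).$$

Split a linear combination $\sum_j\alpha_j\xi_j$ into consecutive groups of $\ell$ terms, the last
possibly shorter. Apply Lemma~9 separately to the odd and the even groups, and the Cauchy--Schwarz
inequality within each group. This gives
$$\Big\|\sum_j\alpha_j\xi_j\Big\|^2\le K(N/\ell)^{1-\kappa}\,\ell\sum_j|\alpha_j|^2.$$
So the Gram matrix of the $\xi_j$ has operator norm at most $KN(1+N\theta^2)^{-\kappa}$. It is positive
semidefinite with trace $N+1$. The sum of the squared moduli of its entries is at most the product of
these two numbers, which proves (\ref{eq:gram}).

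\head{Step 2: Choice of the cuts, and proof of (c).}
Fix an integer $k\ge4/\kappa$ and let $m=\lfloor N/(4k)\rfloor$. Choose $j_1,\dots,j_{2k}$ independently,
with $j_p$ uniform on the integers in $((p-1)m,pm]$. By (\ref{eq:gram}), the Cauchy--Schwarz inequality
and independence, the mean of $\prod_{p=1}^k|\varphi_{j_{2p-1},j_{2p}}(\theta)|$ is at most
$K(1+N\theta^2)^{-2}$. Hence we can fix $j_1<\dots<j_{2k}\le N/2$ so that
\begin{equation}\label{eq:int}
\int_{-\theta_0}^{\theta_0}(1+\sqrt N|\theta|)\prod_{p=1}^k|\varphi_{j_{2p-1},j_{2p}}(\theta)|\,d\theta
\le\frac K{\sqrt N}.
\end{equation}
Let $U$ be the sum of independent copies of $T(0,j_1),T(j_1,j_2),\dots,T(j_{2k-1},j_{2k})$. Then $EU=0$
and $\Var(U)\le KN$. The characteristic function of $U$ is bounded in modulus by the product in
(\ref{eq:int}).

For $H>0$ put
$$F(y)=\Big(\frac{\sin(\theta_0y/4)}{\theta_0y/4}\Big)^4,\qquad F_H(y)=F(y)\Big(1-\frac{y^2}{H^2}\Big).$$
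Both functions are continuous and integrable, with Fourier transforms supported in
$[-\theta_0,\theta_0]$. We have $F\ge0$ everywhere and $F\ge1/2$ on $[-1,1]$. So Fourier inversion and
(\ref{eq:int}) give
$$\Pr\{|U-y|\le1\}\le2EF(U-y)\le K/\sqrt N\qquad\mbox{for all }y.$$
This bound persists when an independent variable is added to $U$. Part~(c) follows from (\ref{eq:indep})
with $2k+1$ intervals.

\head{Step 3: A local lower bound at some location.}
Fix $H$ so large that $\int F_H>0$, and let $q(y)=EF_H(U-y)$. Since $F_H\le\mathbf{1}_{[-H,H]}$, we have
$q(y)\le\Pr\{|U-y|\le H\}$. By (\ref{eq:int}), $|q'|\le K/N$.

The integral of $q$ over $|y|\le M'\sqrt N$ differs from $\int F_H$ by at most
$$\Pr\{|U|>M'\sqrt N/2\}\int|F_H|+\int_{|y|>M'/2}|F_H|.$$
For a large constant $M'$ this is at most $\frac12\int F_H$. So $q(y_0)\ge c/\sqrt N$ for some
$|y_0|\le M'\sqrt N$. By the bound on $q'$, there is a constant $\eta>0$ such that
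\begin{equation}\label{eq:loc}
\Pr\{|U-y|\le H\}\ge c/\sqrt N\qquad\mbox{whenever }|y-y_0|\le\eta\sqrt N.
\end{equation}

\head{Step 4: Moving to the required location.}
At least $N/2$ units have not been used. Divide them into $r$ consecutive groups of nearly equal size,
where $r$ is a constant to be chosen and $N\ge2r$. Let $U'$, independent of $U$, be the sum of independent
copies of the $r$ group sums and of the sum over the leftover interval.

By (\ref{eq:units}) and (\ref{eq:third}), $\Var(U')\asymp N$, and the third absolute moments of the summands
add up to at most $KN^{3/2}r^{-1/2}$. These constants do not depend on $r$. The Berry--Esseen theorem for
independent summands \cite[Section~XVI.5]{Fe} then shows that the distribution function of $U'$ is uniformly
within $Kr^{-1/2}$ of that of a centered Gaussian variable with the same variance. Choosing $r$ large in terms
of $M$, we obtain $c_M>0$ with
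$$\Pr\{|y-U'-y_0|\le\eta\sqrt N\}\ge c_M\qquad\mbox{for all }|y|\le(M+1)\sigma.$$
Conditioning on $U'$ and using (\ref{eq:loc}) gives $\Pr\{|U+U'-y|\le H\}\ge c\,c_M/\sqrt N$ for these $y$.
By (\ref{eq:indep}) with $2k+r+1$ intervals, there are constants $H_M$ and $c_M'>0$ such that
$$\Pr\{|T-y|\le H_M\}\ge c_M'/\sigma\qquad\mbox{for all }|y|\le(M+1)\sigma.$$
If $\sigma\ge H_M$ and $|y|\le M\sigma$, we may apply this at the point $y-H_M$. This proves (d). \qed

\begin{thebibliography}{99}

\bibitem{BR} R.R. Bahadur and R. Ranga Rao. On deviations of the sample mean.
{\em Ann. Math. Statist.}, 31:1015--1027, 1960.

\bibitem{BM} A. Bovier and H. Mayer. A conditional strong large deviation result and a functional central
limit theorem for the rate function. arXiv:1411.5803, 2014.

\bibitem{Br81} R.C. Bradley. A sufficient condition for linear growth of variances in a stationary random
sequence. {\em Proc. Amer. Math. Soc.}, 83:586--589, 1981.

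\bibitem{Br83} R.C. Bradley. On the $\psi$-mixing condition for stationary random sequences.
{\em Trans. Amer. Math. Soc.}, 276:55--66, 1983.

\bibitem{Chi1} Z. Chi. The first-order asymptotic of waiting times with distortion between stationary
processes. {\em IEEE Trans. Inform. Theory}, 47:338--347, 2001.

\bibitem{Chi2} Z. Chi. Stochastic sub-additivity approach to the conditional large deviation principle.
{\em Ann. Probab.}, 29:1303--1328, 2001.

\bibitem{Cu} N. Cuneo. Additive, almost additive and asymptotically additive potential sequences are
equivalent. {\em Comm. Math. Phys.}, 377:2579--2595, 2020.

\bibitem{DK} A. Dembo and I. Kontoyiannis. Source coding, large deviations, and approximate pattern matching.
{\em IEEE Trans. Inform. Theory}, 48:1590--1615, 2002. Theorem numbers refer to arXiv:math/0103007.

\bibitem{DS} D. Dolgopyat and O. Sarig. {\em Local Limit Theorems for Inhomogeneous Markov Chains}.
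Springer, 2023. arXiv:2109.05560.

\bibitem{Fe} W. Feller. {\em An Introduction to Probability Theory and Its Applications}, Vol.~II, 2nd ed.
Wiley, 1971.

\bibitem{GG} V.I. Gurarii and N.I. Gurarii. Bases in uniformly convex and uniformly smooth Banach spaces.
{\em Izv. Akad. Nauk SSSR Ser. Mat.}, 35:210--215, 1971.

\bibitem{Haf} Y. Hafouta. Convergence rates in the functional CLT for $\alpha$-mixing triangular arrays.
{\em Stochastic Process. Appl.}, 161, 2023.

\bibitem{Har} M.T. Harrison. The generalized asymptotic equipartition property: Necessary and sufficient
conditions. {\em IEEE Trans. Inform. Theory}, 54:3211--3216, 2008. arXiv:0711.2666.

\bibitem{Ja} R.C. James. Super-reflexive spaces with bases. {\em Pacific J. Math.}, 41:409--419, 1972.

\bibitem{KV} V. Kostina and S. Verd\'u. Fixed-length lossy compression in the finite blocklength regime.
{\em IEEE Trans. Inform. Theory}, 58:3309--3338, 2012.

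\bibitem{LM} J.L. Lewis and M.A.M. Murray. The method of layer potentials for the heat equation in
time-varying domains. {\em Mem. Amer. Math. Soc.}, 114(545), 1995.

\bibitem{MPP} F. Merlev\`ede, M. Peligrad and C. Peligrad. On the local limit theorems for psi-mixing Markov
chains. arXiv:2006.13361, 2020.

\bibitem{Pe} M. Peligrad. An invariance principle for $\phi$-mixing sequences.
{\em Ann. Probab.}, 13:1304--1313, 1985.

\bibitem{TK} E. Tasci and V. Kostina. Dispersion of Gaussian sources with memory. arXiv:2602.09176, 2026.

\bibitem{YZ} E.-h. Yang and Z. Zhang. On the redundancy of lossy source coding with abstract alphabets.
{\em IEEE Trans. Inform. Theory}, 45:1092--1110, 1999.

\end{thebibliography}

\end{document}
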